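# Exact rates and the sharp range of strong convergence for a slowly damped primal-dual dynamical system with Tikhonov regularization and implicit Hessian damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-order primal-dual system of Ma, Li and Xiao for linearly constrained convex minimization in Hilbert spaces, with damping $\alpha/t^q$, time scaling $\beta(t)$ and Tikhonov coefficient $\epsilon(t)$. Let $(x^*,\lambda^*)$ be the minimum-norm saddle point. Under one slow-variation condition, we prove that $x(t)\to x^*$ strongly and that
$$\frac{\beta(t)}{\epsilon(t)}\big(Ax(t)-b\big)\to\lambda^*,\qquad \frac{\beta(t)}{\epsilon(t)}\big(f(x(t))-f(x^*)\big)\to-\|\lambda^*\|^2 .$$
For $\beta(t)=t^s$ and $\epsilon(t)=\epsilon_0t^{-p}$ with $s\ge0$ and $p>0$, strong convergence of the primal-dual trajectory to $(x^*,\lambda^*)$ is guaranteed, for all problems and all admissible Hessian damping parameters, if and only if $4q-2<p\le 1+q$. The earlier theorem required $3q+s<1$ and $p+q+s<1$. The main tool is a Lyapunov functional that refers to no saddle point.

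**Keywords:** linearly constrained convex optimization, inertial primal-dual system, Tikhonov regularization, exact asymptotics, strong convergence.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}$$
Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f\in C^1(\mathcal X)$ is convex, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $b\in\mathcal Y$. We assume that the Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ has a nonempty set $\Omega$ of saddle points, and we write $z^*=(x^*,\lambda^*)$ for its element of minimum norm. The primal-dual gap is
$$\Delta(u)=\mathcal L(u,\lambda^*)-\mathcal L(x^*,\lambda^*)=f(u)-f(x^*)+\langle\lambda^*,Au-b\rangle\ge0. \tag{2}$$

### 1.1 Related works

Without constraints, a vanishing Tikhonov term selects the minimum-norm solution. This was shown for the heavy ball by Attouch and Czarnecki [1] and for first-order monotone flows by Cominetti, Peypouquet and Sorin [5]. For damping $\alpha/t^q$ and regularization of order $t^{-p}$, László [8] proved strong convergence when $p<1+q$. Li, He and Xiao [9] recently added the case $p=1+q$.

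For problem (1), He, Hu and Fang [7] coupled a second-order primal equation with a first-order dual equation. Battahi, Chbani and Riahi [3] regularized both variables under constant damping. Zhu, Hu and Fang [16] treated damping $\alpha/t^q$ when the Lagrangian is regularized with a weight of order $t^{-\sigma}$, $0<\sigma<1$. Sun et al. [13] added variable mass and explicit Hessian damping. Li and Xiao [10] obtained little-o rates for a system that regularizes only the primal variable, in finite dimension and with Lipschitz $\nabla f$. A related system and its discretization are studied in [11].

The closest work is that of Ma, Li and Xiao [12]. Put
$$\delta(t)=\frac{\epsilon(t)}{\beta(t)},\qquad \mathcal L_t(x,\lambda)=\mathcal L(x,\lambda)+\frac{\delta(t)}2\big(\|x\|^2-\|\lambda\|^2\big),\qquad \Gamma(t)=r_0+\frac r{t^q},$$
and $y=x+\Gamma\dot x$. Their system is
$$\begin{cases}\ddot x+\dfrac{\alpha}{t^q}\dot x+\beta\nabla_x\mathcal L_t(y,\lambda)=0,\\[2mm] \dot\lambda=-t^{2q}\beta A\Big[\beta\Gamma\nabla_x\mathcal L_t(y,\lambda)+\Big(\dfrac{rq}{t^{q+1}}+\dfrac{\alpha-1}{t^q}\Gamma\Big)\dot x\Big]+t^q\beta\nabla_\lambda\mathcal L_t(x+t^q\dot x,\lambda),\end{cases} \tag{3}$$
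where $t\ge t_0>0$, $\alpha>1$ and $0<q<1$. The pair $(r_0,r)$ is *admissible*, meaning that either $r_0>0$, or $r_0=0$ and $r\ge0$.

In their main result [12, Theorem 3.2], $\beta$ is nondecreasing and unbounded, and $\epsilon$ decreases to zero. Both cases of that theorem entail, among other conditions, that for some $m\in(q,1)$,
$$\frac{t^{q-1}}{\delta}\to0,\qquad \epsilon>\frac\alpha{t^{q+m}}\ \text{ eventually},\qquad t^{2q+m+1}\beta\,(\dot\delta/\delta)^2\to0. \tag{4}$$
The conclusion is that $(x,\lambda)\to z^*$ strongly, with upper bounds on the residuals. For $\beta=t^s$ and $\epsilon=t^{-p}$, the hypotheses force $3q+s<1$ and $p+q+s<1$. The bound for the feasibility violation and the objective residual is then
$$O\big(t^{-p-s}+t^{-(1-2q-m-s)/2}\big), \tag{5}$$
which is always slower than $t^{-1/2}$.

Our standing assumptions are weaker: $\beta$ and $\epsilon$ are positive $C^1$ functions, $\Gamma^2\epsilon$ is bounded, and $\delta\to0$. As in [12], the results concern any solution $(x,\lambda)\in C^2\times C^1$ on a half-line. Such solutions exist for all initial data if, for instance, $\nabla f$ is Lipschitz. Our estimates use neither this property nor closedness of the range of $A$.

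### 1.2 Main contributions

(a) **Exact rates.** Theorem 3.2 identifies the leading terms of $Ax(t)-b$ and $f(x(t))-f(x^*)$, and shows that $\Delta(x(t))=o(\delta(t))$. Its hypotheses follow from those of [12]. For power coefficients it removes the second term of (5), and it holds for all $0<q<1$, $s\ge0$ and $0<p<1+q$. If $\lambda^*\neq0$, no trajectory has faster decay of these two residuals.

(b) **A criterion for selection.** For monotone coefficients with $t^{2q}\epsilon$ bounded and $\limsup t^q\dot\beta/\beta<1$, strong convergence to $z^*$ is guaranteed exactly when $\int^\infty t^q\epsilon\,dt=\infty$ (Theorem 3.3).

(c) **A second threshold, for the multiplier.** The regularization can also vanish too slowly. For $p\le4q-2$ and $\Gamma\equiv0$, we construct a solution whose primal part converges strongly while its multiplier does not (Theorem 4.1). This gives the exact range $4q-2<p\le1+q$.

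The energy in [12] is centered at the saddle point of $\mathcal L_t$, and differentiating that point causes the loss in (5). For (a) we instead maximize over the reference point. The resulting functional is an inertial relative of the smoothed duality gap of Tran-Dinh, Fercoq and Cevher [15] and of its self-centered form [6].

### 1.3 Organization

Section 2 rewrites (3) and collects auxiliary lemmas. Section 3 proves the convergence results. Section 4 contains the counterexample and the case of power coefficients, and Section 5 concludes.

## 2 Preliminary results

The set $\Omega$ is a product set, described by $A\bar x=b$ and $\nabla f(\bar x)+A^*\bar\lambda=0$. Hence the multipliers form the affine space $\lambda^*+\ker A^*$. It follows that $\Delta$ is unchanged if $z^*$ is replaced by another saddle point, and that
$$\lambda^*\in(\ker A^*)^\perp=\overline{\operatorname{ran}A}. \tag{6}$$

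**Lemma 2.1** ([12, Lemmas 2.1 and 2.3]). *The unique saddle point $z_t=(x_t,\lambda_t)$ of $\mathcal L_t$ satisfies $\|z_t\|\le\|z^*\|$ and $z_t\to z^*$ strongly. For every $u\in\mathcal X$,*
$$\Delta(u)\le\mathcal L_t(u,\lambda_t)-\mathcal L_t(x_t,\lambda_t)+\|\lambda_t-\lambda^*\|\,\|Au-b\|+\tfrac\delta2\big(\|x^*\|^2-\|u\|^2\big). \tag{7}$$

The assertions on $z_t$ are classical [4, Theorem 23.44]. Inequality (7) follows by expanding $\mathcal L_t(x_t,\lambda_t)\le\mathcal L_t(x^*,\lambda_t)$.

We work in the time $\tau=t^{1-q}/(1-q)\in[\tau_0,\infty)$; a similar change of time is used in [10]. **A prime denotes $d/d\tau=t^q\,d/dt$.** Set
$$\rho=t^{2q}\beta,\quad e=t^{2q}\epsilon=\rho\delta,\quad a=\alpha-qt^{q-1},\quad \gamma=\frac{\Gamma}{t^q},\quad \kappa=\frac{\rho'}\rho,\quad \omega=-\frac{\delta'}\delta .$$
Then $e'=(\kappa-\omega)e$, and $a$ increases to $\alpha$ with $a'=O(t^{2q-2})$. Either $\gamma\equiv0$ or $\gamma>0$ eventually. In both cases $\gamma\to0$ and $|\gamma'|+|\gamma''|=O(\gamma t^{q-1})$.

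**Lemma 2.2.** *Let $v=x'$, $P=\rho\nabla_x\mathcal L_t(y,\lambda)$ and $w=\rho(Ay-b)$. Then $y=x+\gamma v$, and (3) is equivalent to*
$$v'+av+P=0,\qquad \lambda'+e\lambda=w+\rho Ay'. \tag{8}$$
*Moreover, $w'=\kappa w+\rho Ay'$.*

*Proof.* The first equation of (8) is the first equation of (3) multiplied by $t^{2q}$. Substituting it in $\dot y=(1+\dot\Gamma)\dot x+\Gamma\ddot x$ gives
$$y+t^q\dot y=x+t^q\dot x-t^q\Big[\beta\Gamma\nabla_x\mathcal L_t(y,\lambda)+\Big(\frac{rq}{t^{q+1}}+\frac{\alpha-1}{t^q}\Gamma\Big)\dot x\Big].$$
So the second equation of (3) reads $\dot\lambda=t^q\beta\,(A(y+t^q\dot y)-b-\delta\lambda)$. Multiplying by $t^q$ gives (8). The last assertion is the product rule. ∎

**Lemma 2.3.** *Suppose that $\varphi'\le h\,(g-\varphi)+l$ for large $\tau$, where $h\ge0$ is continuous, $\int^\infty h=\infty$, and $l$ is integrable. Then $\limsup\varphi\le\limsup g$.*

*Proof.* Let $M>\limsup g$ and $\tilde\varphi=\varphi-M+\int_\tau^\infty|l|$. Eventually $\tilde\varphi'\le-h\tilde\varphi$, so $\limsup\tilde\varphi\le0$. ∎

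The next lemma transfers estimates from the extrapolated point $y$ to $x$.

**Lemma 2.4.** *Let $\varphi>0$ be a $C^1$ function with $\varphi'/\varphi$ bounded, and let $\nu\in\mathcal Y$. Then*
$$\limsup\frac{\Delta(x)}\varphi\le2\limsup\frac{\Delta(y)}\varphi,\qquad \limsup\Big\|\frac{Ax-b}\varphi-\nu\Big\|\le2\limsup\Big\|\frac{Ay-b}\varphi-\nu\Big\|.$$

*Proof.* We may assume that $\gamma>0$ eventually. Then $\int^\infty\gamma^{-1}=\infty$ and $\gamma\varphi'/\varphi\to0$. Convexity gives $\Delta(x)+\gamma(\Delta(x))'\le\Delta(y)$. Hence $h=\Delta(x)/\varphi$ eventually satisfies $\gamma h'\le-\frac12h+\Delta(y)/\varphi$.

Similarly, $H=(Ax-b)/\varphi-\nu$ satisfies
$$\gamma H'+(1+\gamma\varphi'/\varphi)H=J,\qquad J=(Ay-b)/\varphi-\nu-\gamma(\varphi'/\varphi)\nu .$$
So $\gamma(\|H\|^2)'\le-\frac12\|H\|^2+\|J\|^2$ eventually. Apply Lemma 2.3 to $h$ and to $\|H\|^2$. ∎

## 3 Convergence analysis

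We measure the variation of the coefficients by
$$\eta(t)=\Lambda(t)\Big(\frac1t+\frac{|\dot\beta(t)|}{\beta(t)}+\frac{|\dot\epsilon(t)|}{\epsilon(t)}\Big),\qquad \Lambda(t)=t^q+\frac1{t^q\epsilon(t)}.$$
Let $\theta=t^q/\Lambda=e/(1+e)$, so that $\theta\le\min\{1,e\}$. The definitions give
$$t^{q-1}\le\theta\eta,\quad|\omega|\le\theta\eta,\quad|\kappa|\le2\theta\eta,\quad\frac{|e'|}e\le2\theta\eta,\quad\frac{|(e\theta)'|}{e\theta}\le4\theta\eta. \tag{9}$$

Define the *averaged multiplier* $\mu$ and a defect $\zeta$ by
$$\mu'+\mu=\lambda,\quad\mu(\tau_0)=\lambda(\tau_0),\qquad\zeta=w-e\mu-\mu'.$$
Lemma 2.2 and $e'=(\kappa-\omega)e$ yield
$$\mu''=\rho Ay'-e\mu'+\zeta,\qquad\zeta'=-(1-\kappa)\zeta+\kappa\mu'+e\omega\mu. \tag{10}$$
Finally, put
$$F=\rho\,\mathcal L_t(\cdot,\mu),\qquad n=\frac{a-1}{1+\gamma},\qquad k=1+\gamma'+(a+1)\gamma .$$
The function $F$ is $e$-strongly convex, $n\to\alpha-1>0$, and $k\to1$.

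**Theorem 3.1.** *Let $(x,\lambda)$ solve (3). For large $\tau$ define*
$$V=\max_{u\in\mathcal X}\Big\{F(y)-F(u)+\langle x-u,v\rangle-\frac n2\|x-u\|^2+\frac k2\|v\|^2+\frac12\|\mu'\|^2\Big\},$$
$$Z=\frac{\|\zeta\|^2}e,\qquad\mathcal E=\frac{V+Z}{e\theta}.$$
*There are constants $\eta_0,c,C>0$, depending only on $\alpha$, such that if $\limsup\eta<\eta_0$, then for all large $\tau$,*
$$\|(y,\mu)-z_t\|^2+\Big\|\frac{Ay-b}\delta-\lambda_t\Big\|^2+\frac{\mathcal L_t(y,\lambda_t)-\mathcal L_t(x_t,\lambda_t)}\delta+\frac{\|v\|^2+\|\lambda-\mu\|^2}{e\theta}\le C\mathcal E \tag{11}$$
*and*
$$\mathcal E'\le-c\,\theta\,\mathcal E+8\|z^*\|^2\,\frac{\omega^2}\theta. \tag{12}$$

*Proof.* Throughout, $\tau$ is large, $\eta\le1/12$, and $c,C$ denote positive constants depending only on $\alpha$.

*Step 1: the maximizer.* Let $\Psi(\tau,u)$ be the expression in braces. It is $n$-strongly concave in $u$, so it has a unique maximizer $u(\tau)$. This maximizer is continuous, because
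$$n(\sigma)\|u(\sigma)-u(\tau)\|\le\|\nabla_u\Psi(\sigma,u(\tau))\|\to0\quad\text{as }\sigma\to\tau .$$
We also have
$$\Psi(\sigma,u(\tau))-\Psi(\tau,u(\tau))\le V(\sigma)-V(\tau)\le\Psi(\sigma,u(\sigma))-\Psi(\tau,u(\sigma)).$$
Since $\partial_\tau\Psi$ is jointly continuous, $V$ is $C^1$ and $V'=\partial_\tau\Psi(\tau,u(\tau))$.

Write $u=u(\tau)$, $d=y-u$ and $\pi=\nabla F(u)$. Then $x-u=d-\gamma v$. Optimality of $u$ and strong convexity of $F$ give
$$\pi=nd-(1+n\gamma)v,\qquad B:=F(y)-F(u)-\langle\pi,d\rangle\ge\tfrac e2\|d\|^2 .$$
Substituting these in $\Psi$, we find
$$V=B+\frac n2\|d\|^2+\frac{k-2\gamma-n\gamma^2}2\|v\|^2+\frac12\|\mu'\|^2. \tag{13}$$
Thus $V$ is comparable to $B+\|d\|^2+\|v\|^2+\|\mu'\|^2$, and $\|\pi\|^2\le CV$.

*Step 2: proof of (11).* Let $\mathcal G=\mathcal L_t(y,\lambda_t)-\mathcal L_t(x_t,\mu)$. The saddle property of $z_t$ gives
$$\mathcal G\ge\mathcal L_t(y,\lambda_t)-\mathcal L_t(x_t,\lambda_t),\qquad \mathcal G\ge\tfrac\delta2\|(y,\mu)-z_t\|^2 .$$
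We use the concavity of $\mathcal L_t(y,\cdot)$, the identity $w-e\mu=\mu'+\zeta$, and $F(x_t)\ge F(u)+\langle\pi,x_t-u\rangle$. They give
$$\begin{aligned}\rho\mathcal G&=\rho\big(\mathcal L_t(y,\lambda_t)-\mathcal L_t(y,\mu)\big)+F(y)-F(x_t)\\&\le\langle\mu'+\zeta,\lambda_t-\mu\rangle+B+\langle\pi,y-x_t\rangle\\&\le B+\frac{\|\mu'+\zeta\|^2+\|\pi\|^2}e+\frac{\rho\mathcal G}2 .\end{aligned}$$
Since $1/(e\theta)=1/e+1/e^2$, this yields $\mathcal G/\delta\le C\mathcal E$. That bounds the first and third terms of (11). The second term is then bounded using $(Ay-b)/\delta-\mu=(\mu'+\zeta)/e$. The fourth is bounded using (13) and $\lambda-\mu=\mu'$.

*Step 3: the derivative of $V$.* With $u$ frozen, (8) and (10) give
$$\partial_\tau\big(F(y)-F(u)\big)=\kappa\big(B+\langle\pi,d\rangle\big)+\langle\nabla F(y),y'\rangle+\rho\langle\mu',Ad\rangle-\tfrac{e\omega}2\big(\|y\|^2-\|u\|^2\big),$$
$$\big(\tfrac12\|\mu'\|^2\big)'=\rho\langle\mu',Ay'\rangle-e\|\mu'\|^2+\langle\mu',\zeta\rangle .$$
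The other three terms of $\Psi$ together have derivative
$$\|v\|^2-(a+n)\langle x-u,v\rangle-\langle P,x-u\rangle+k\langle v,v'\rangle+\tfrac{k'}2\|v\|^2-\tfrac{n'}2\|x-u\|^2 .$$
Since $P=\nabla F(y)+\rho A^*\mu'$, the terms containing $\nabla F(y)$, $A$ or $P$ add up to $\langle P,y'+\gamma v\rangle-\langle\nabla F(y),d\rangle$.

Convexity gives $\langle\nabla F(y),d\rangle\ge B+\langle\pi,d\rangle$. From $P=-av-v'$ and $y'=(1+\gamma')v+\gamma v'$ we get
$$\langle P,y'+\gamma v\rangle=-a(1+\gamma+\gamma')\|v\|^2-k\langle v,v'\rangle-\gamma\|v'\|^2 .$$
The terms $k\langle v,v'\rangle$ cancel. The choice $n(1+\gamma)=a-1$ produces an exact square:
$$-\langle\pi,d\rangle+\|v\|^2-(a+n)\langle d-\gamma v,v\rangle-a(1+\gamma)\|v\|^2=-n\|d+v\|^2 .$$
Therefore
$$\begin{aligned}V'\le{}&-B-n\|d+v\|^2-e\|\mu'\|^2+\langle\mu',\zeta\rangle-\tfrac{e\omega}2\big(\|y\|^2-\|u\|^2\big)\\&+\kappa\big(B+\langle\pi,d\rangle\big)+\big(\tfrac{k'}2-a\gamma'\big)\|v\|^2-\tfrac{n'}2\|x-u\|^2 .\end{aligned} \tag{14}$$

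We have $|k'|+|n'|+|\gamma'|=o(t^{q-1})$. By (9) and (13), the second line of (14) is at most $C\theta\eta V$. Next, $\langle\mu',\zeta\rangle\le\frac e2\|\mu'\|^2+\frac12Z$, and
$$\tfrac{e|\omega|}2\big|\|y\|^2-\|u\|^2\big|\le e|\omega|\|y\|\|d\|+|\omega|B\le\tfrac12B+e\omega^2\|y\|^2+\theta\eta V .$$
Since $\theta\|d\|^2\le2B$ and $\theta\|v\|^2\le2\|d+v\|^2+4B$, we also have
$$\tfrac12B+n\|d+v\|^2+\tfrac e2\|\mu'\|^2\ge c\,\theta V .$$
Hence
$$V'\le-(c-C\eta)\theta V+\tfrac12Z+e\omega^2\|y\|^2. \tag{15}$$

*Step 4: proof of (12).* By (10), Young's inequality, (9) and $\eta\le1/12$,
$$Z'=-\Big(2-2\kappa+\frac{e'}e\Big)Z+\frac2e\langle\zeta,\kappa\mu'+e\omega\mu\rangle\le-Z+32\eta^2\theta V+4e\omega^2\|\mu\|^2 .$$
Add this to (15), divide by $e\theta$, and use the last bound in (9). This gives
$$\mathcal E'\le-(c-C\eta)\theta\mathcal E+4\frac{\omega^2}\theta\|(y,\mu)\|^2 .$$
By (11) and Lemma 2.1, $\|(y,\mu)\|^2\le2\|z^*\|^2+C\mathcal E$. Since $\omega^2/\theta\le\eta^2\theta$, (12) follows once $\eta_0$ is small enough. ∎

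We can now state the main theorem.

**Theorem 3.2.** *Let $(x,\lambda)$ solve (3).*

*(i) If $\limsup\eta<\eta_0$, then $\|Ax-b\|+|f(x)-f(x^*)|+\Delta(x)=O(\delta)$.*

*(ii) Suppose that*
$$\lim_{t\to\infty}\eta(t)=0. \tag{$H_1$}$$
*Then $x\to x^*$ and $\mu\to\lambda^*$ strongly, and*
$$\Big\|\frac{Ax-b}\delta-\lambda^*\Big\|\to0,\qquad\frac{f(x)-f(x^*)}\delta\to-\|\lambda^*\|^2,\qquad\frac{\Delta(x)}\delta\to0. \tag{16}$$
*Assertions (i) and (ii) also hold with $y$ in place of $x$.*

*(iii) Suppose that $(H_1)$ holds and that*
$$\lim_{t\to\infty}t^{2q}\sqrt{\epsilon(t)}\,\frac{\dot\delta(t)}{\delta(t)}=0. \tag{$H_2$}$$
*Then $(x,\lambda)\to z^*$ strongly.*

*(iv) Suppose that $(H_1)$ holds. Let $R>0$ be a $C^1$ function with $R\ge\Lambda|\dot\delta|/\delta$ and $\Lambda\dot R/R\to0$. Then*
$$\|x-x_t\|+\|\mu-\lambda_t\|=O(R),\qquad\mathcal L_t(y,\lambda_t)-\mathcal L_t(x_t,\lambda_t)=O(\delta R^2),$$
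$$t^q\|\dot x\|+\|\lambda-\mu\|=O\big(\min\{t^{2q}\epsilon,\ t^q\sqrt\epsilon\}\,R\big).$$

*Proof.* By (9), $\int^\infty\theta\,d\tau=\infty$ and $\omega^2/\theta\le\theta\eta^2$. So (12) and Lemma 2.3 give
$$\limsup\mathcal E\le C\|z^*\|^2\limsup\eta^2 .$$
By (11), we also have $\|x-y\|^2=\gamma^2\|v\|^2\le C\,\Gamma^2\epsilon\,\mathcal E=O(\mathcal E)$.

(i) The functional $\mathcal E$ is bounded. Hence (11) gives $Ay-b=O(\delta)$, and then (7) gives $\Delta(y)=O(\delta)$. Lemma 2.4 with $\varphi=\delta$ transfers both bounds to $x$. The objective residual is bounded through (2).

(ii) Now $\mathcal E\to0$. By (11) and Lemma 2.1, both $x$ and $y$ tend to $x^*$, and both $\mu$ and $(Ay-b)/\delta$ tend to $\lambda^*$. For $u=y$, each of the three contributions on the right of (7) is therefore $o(\delta)$. Lemma 2.4 with $\varphi=\delta$ and $\nu=\lambda^*$ gives the first and third limits in (16). The second follows from (2).

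(iii) Put $W=e\theta\mathcal E$. By (12) and (9), eventually
$$W'\le\theta\big(8\|z^*\|^2(1+e)\omega^2-\tfrac c2W\big).$$
Condition $(H_2)$ says that $e\omega^2\to0$, and $\omega\to0$ by (9). Thus $W\to0$ by Lemma 2.3, and (11) gives $\lambda-\mu\to0$.

(iv) The assumptions say that $R\ge|\omega|/\theta$ and $R'/R=o(\theta)$. So $U=\mathcal E/R^2$ eventually satisfies $U'\le\theta(8\|z^*\|^2-\frac c2U)$, and it is bounded. Now use (11) and $\sqrt{e\theta}\le\min\{e,\sqrt e\}$. ∎

**Remark 3.1.** The hypotheses of [12, Theorem 3.2] imply $(H_1)$ and $(H_2)$. Indeed, monotonicity and (4) give, for large $t$,
$$\Lambda\le2t^m,\qquad\frac{|\dot\beta|}\beta+\frac{|\dot\epsilon|}\epsilon=\frac{|\dot\delta|}\delta=o\big(t^{-(2q+m+1)/2}\big),$$
and $(2q+m+1)/2$ exceeds both $m$ and $2q$. Since $|\dot\delta|/\delta$ is not integrable, the same estimate shows that those hypotheses can hold only if $q<1/3$.

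They also force $\beta=o(t^{1-q})$. In contrast, $(H_1)$ needs no monotonicity. It allows, for example, $\epsilon=t^{-p}$ with $\beta=\exp(t^\sigma)$ whenever $0<\sigma<\min\{1-q,1+q-p\}$.

Condition $(H_1)$ excludes $\epsilon=t^{-1-q}$ and smaller coefficients such as $t^{-1-q}/\log t$. The next theorem covers them. Its proof uses an energy of the form in [12, 16] and the weak lower semicontinuity argument of [5, 9]. To identify the limit of the multiplier, we center the energy at the generally infeasible point $x^*+\delta h$, with $Ah$ close to $\lambda^*$.

**Theorem 3.3.** *Let $\beta$ be nondecreasing and $\epsilon$ nonincreasing. Suppose that $\limsup t^q\dot\beta/\beta<1$ and that $t^{2q}\epsilon$ is bounded.*

*(i) If $\int^\infty t^q\epsilon\,dt=\infty$, then every solution of (3) converges strongly to $z^*$, and*
$$\|\dot x\|=o(t^{-q}),\qquad\Delta(x)=o\Big(\frac1{t^{2q}\beta}\Big),\qquad\|Ax-b\|+|f(x)-f(x^*)|=O\Big(\frac1{t^{2q}\beta}\Big).$$
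*The last $O$ becomes $o$ if $t^{2q}\epsilon\to0$.*

*(ii) If $\int^\infty t^q\epsilon\,dt<\infty$, let $\bar z\in\Omega$ and $\sigma>0$. For all large $T$, every solution with $(x(T),\lambda(T))=\bar z$ and $\dot x(T)=0$ stays within distance $\sigma$ of $\bar z$ for $t\ge T$. In particular, it does not converge to $z^*$ if $\sigma<\|\bar z-z^*\|$.*

*Proof.* Here $\omega\ge0$, $\kappa\ge0$, $\limsup\kappa<1$, $\rho\to\infty$, and $e$ is bounded. Also $\int e\,d\tau=\int t^q\epsilon\,dt$.

*Step 1: an energy inequality.* Fix $\bar z=(\bar x,\bar\lambda)\in\Omega$ and $h\in\mathcal X$. Put $u=\bar x+\delta h$ and $E=\Phi+Q$, where
$$\Phi=\rho\big(\mathcal L_t(y,\bar\lambda)-\mathcal L_t(u,\bar\lambda)\big)=\rho\big(\Delta(y)-\Delta(u)\big)+\tfrac e2\big(\|y\|^2-\|u\|^2\big),$$
$$Q=\tfrac12\|x-u+v\|^2+\tfrac{a-1}2\|x-u\|^2+\tfrac12\|\lambda-\bar\lambda\|^2 .$$
Let $\bar P=\rho\nabla_x\mathcal L_t(y,\bar\lambda)=P-\rho A^*(\lambda-\bar\lambda)$. The dual equation can be written as $\lambda'=\rho A(y-u+y')+e(Ah-\lambda)$. Differentiating $E$ gives
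$$\begin{aligned}E'={}&\kappa\Phi-\langle\bar P,y-u\rangle+\langle P,y+y'-x-v\rangle-(a-1)\|v\|^2+e\langle\lambda-\bar\lambda,Ah-\lambda\rangle\\&-\tfrac{e\omega}2\big(\|y\|^2-\|u\|^2\big)+\tfrac{a'}2\|x-u\|^2+\mathcal R .\end{aligned}$$
The term $\mathcal R$ collects the contributions of $u'=\delta'h$, and satisfies
$$|\mathcal R|\le\|h\|\big(e\omega\|\nabla\Delta(u)+\delta u\|+C|\delta'|\sqrt Q\big).$$
For large $\tau$ we have
$$\langle\bar P,y-u\rangle\ge\Phi+\tfrac e2\|y-u\|^2,$$
$$\langle P,y+y'-x-v\rangle=\langle P,(\gamma+\gamma'-a\gamma)v-\gamma P\rangle\le C\gamma\|v\|^2,$$
$$\langle\lambda-\bar\lambda,Ah-\lambda\rangle\le\tfrac12\|Ah-\bar\lambda\|^2-\tfrac12\|\lambda-\bar\lambda\|^2 .$$
Since $e$ is bounded and $\gamma\to0$, it follows that
$$E'\le-(1-\kappa)\Phi-ceQ+\tfrac e2\|Ah-\bar\lambda\|^2-\tfrac{e\omega}2\big(\|y\|^2-\|u\|^2\big)+Ca'Q+\mathcal R. \tag{17}$$
The constants $c,C>0$, and the time from which (17) holds, depend only on the coefficients of (3). We decrease $c$ so that $ce\le1-\kappa$.

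*Step 2: boundedness and (ii).* Take $h=0$ and put
$$E_0=E+\tfrac e2\|\bar x\|^2=\rho\Delta(y)+\tfrac e2\|y\|^2+Q .$$
From (17) and $e'=(\kappa-\omega)e$ we get $E_0'\le-ceE_0+\frac e2\|\bar z\|^2+Ca'E_0$. Hence $\tilde E=\exp(-Ca)E_0$ satisfies
$$\tilde E'\le e\big(\tfrac12\|\bar z\|^2-c\tilde E\big).$$
So $x$, $v$, $\lambda$ and $\rho\Delta(y)$ are bounded.

If the solution is at rest at $\bar z$ at a large time $\tau_1$, the same inequality gives
$$\tilde E(\tau)\le\tfrac12\|\bar z\|^2\Big(e(\tau_1)+\int_{\tau_1}^\infty e\Big),\qquad\tau\ge\tau_1 .$$
If $e$ is integrable, then $e\to0$, because $e'\le e$ eventually. This proves (ii).

*Step 3: feasibility.* By Lemma 2.2, $\tilde w=w-(\lambda-\lambda^*)$ satisfies
$$\tilde w'+(1-\kappa)\tilde w=e\lambda-(1-\kappa)(\lambda-\lambda^*). \tag{18}$$
Since $\limsup\kappa<1$, $w$ is bounded. Thus $Ay-b\to0$ and $\Delta(y)\to0$. Every weak cluster point of $y$ therefore solves (1), and $\liminf\|y\|\ge\|x^*\|$.

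*Step 4: proof of (i).* Take $\bar z=z^*$ and any $h$. Since $\nabla\Delta(x^*)=0$, we have $\Delta(u)=o(\delta)$ and $\nabla\Delta(u)\to0$. By Step 3, $\Phi\ge\rho\Delta(y)-o(e)$. Moreover, $Q$ is bounded, and $a'$ and $|\delta'|$ are integrable.

For any $\sigma>0$, (17) now gives, for large $\tau$,
$$E'\le-ceE+\tfrac e2\|Ah-\lambda^*\|^2+\sigma e(1+\omega)+l$$
with $l$ integrable. Since $e\omega+e'=\kappa e\le e$ and $ce\le1$,
$$(E+\sigma e)'\le-ce(E+\sigma e)+e\big(\tfrac12\|Ah-\lambda^*\|^2+3\sigma\big)+l .$$
Apply Lemma 2.3 and let $\sigma\to0$. Writing $Q_0$ for $Q$ with $h=0$, we obtain
$$\limsup\big(\rho\Delta(y)+Q_0\big)\le\limsup E\le\frac{\|Ah-\lambda^*\|^2}{2c}.$$
The left side does not depend on $h$, so it is zero by (6). Thus $(x,\lambda)\to z^*$, $v\to0$ and $\rho\Delta(y)\to0$. If $e\to0$, then (18) also gives $w\to0$. Lemma 2.4 with $\varphi=1/\rho$, together with (2), gives the stated rates. ∎

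## 4 Examples and sharpness

In this section
$$\beta(t)=t^s,\qquad\epsilon(t)=\epsilon_0t^{-p},\qquad s\ge0,\quad p>0,\quad\epsilon_0>0 .$$
Then $(H_1)$ means $p<1+q$, and $(H_2)$ means $p>4q-2$.

We first show that $(H_2)$ cannot be dropped. As in performance estimation [14], we prescribe a trajectory and its gradients, and then obtain $f$ by interpolation. We use the following theorem of Azagra and Mudarra.

**Lemma 4.1** ([2, Theorem 2]). *Let $K$ be a compact subset of a Hilbert space $\mathcal X$, and let $f:K\to\mathbb R$ and $G:K\to\mathcal X$ be continuous. Suppose that $f(u_1)\ge f(u_2)+\langle G(u_2),u_1-u_2\rangle$ for all $u_1,u_2\in K$, with equality only if $G(u_1)=G(u_2)$. Then $f$ extends to a convex function in $C^1(\mathcal X)$ whose gradient on $K$ is $G$.*

**Theorem 4.1.** *Let $0<p\le4q-2$ and $r_0=r=0$. For every $\alpha>1$ and $t_0>0$, there are a problem (1) with $\Omega\ne\varnothing$ and a solution of (3) on $[t_0,\infty)$ whose multiplier has no strong limit.*

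*Proof.* Here $y=x$. The functions $\rho,e,\delta$ are constant multiples of powers of $\tau$, and $\omega=\omega_0/\tau$ with $\omega_0>0$. Since $2q-p\ge2(1-q)$, the function $e$ is increasing and
$$e\ge c\tau^2. \tag{19}$$

*Step 1: the trajectory.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nondecreasing on $[-2,-1]$. Consider the curve $S(u)=\chi(\cdot-u)$ in $L^2(\mathbb R)$. Each of its derivatives has constant norm, so $\langle S'',S'\rangle=0$. Integration by parts gives
$$\langle S''(u),S(u+h)-S(u)\rangle=\tfrac12\|S'(u+h)-S'(u)\|^2\ge c\min\{1,h^2\}. \tag{20}$$
For the inequality, note that the middle term depends only on $h$. It is continuous, positive for $h\neq0$, constant for $|h|\ge4$, and asymptotic to $\frac12\|S''\|^2h^2$ at $0$.

Take $T\ge\tau_0+8$ with $e(T)\ge4$. For $j\ge1$ put
$$T_j=2^jT,\quad I_j=[T_j-2,T_j+2],\quad N_j=e(T_j),\quad\rho_j=\rho(T_j),\quad\delta_j=N_j/\rho_j .$$
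Then $\sum_j\delta_j<\infty$. On $I_j$, the ratios $\rho/\rho_j$ and $e/N_j$, their reciprocals and their derivatives are bounded uniformly in $j$. Let
$$\mathcal X=\mathbb R\times\ell^2(L^2(\mathbb R))\times\ell^2,\qquad\mathcal Y=\ell^2,\qquad A\big(\xi,(\psi_j),(\phi_j)\big)=(\delta_j\phi_j),\qquad b=0 .$$
For small $\nu_0,\nu\in(0,1)$, define $x=(\xi,(\psi_j),(\phi_j))$ by $\xi(\tau_0)=1$ and
$$\xi'=\frac{\nu_0}\tau\Big(\frac1\tau+\sum_j\chi\Big(\frac{\tau-T_j}2\Big)\Big),$$
$$\psi_j=\frac\nu{N_j}\chi(\tau-T_j)\,S(N_j\tau),\qquad\phi_j=\frac{\nu^2}{N_j}\chi\big(N_j(\tau-T_j)\big).$$
Define $\lambda=(\lambda_j)$ and $G$ by
$$\lambda_j'+e\lambda_j=\rho\delta_j(\phi_j+\phi_j'),\quad\lambda_j(\tau_0)=0,\qquad G=-\frac{x''+ax'+ex}\rho-A^*\lambda .$$
On a bounded interval only finitely many components are nonzero, so these curves are smooth. The pair $(x,\lambda)$ solves (8) as soon as $\nabla f(x(\tau))=G(\tau)$.

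Variation of constants gives $|\lambda_j|\le C\nu^2$ everywhere and $\lambda_j(\tau)\to0$ as $\tau\to\infty$. It follows that $|\lambda_j'|\le C\nu^2N_j$ on $I_j$. On $[T_j-2/N_j,T_j-1/N_j]$ we have $e\le N_j$ and $\rho\delta_j\ge cN_j$, while $\phi_j$ increases from $0$ to $\nu^2/N_j$. Hence
$$\lambda_j(T_j-1/N_j)\ge c\nu^2\quad\text{for every }j .$$
Each coordinate of $\lambda$ tends to zero but its norm does not, so $\lambda$ has no strong limit. It remains to construct $f$.

*Step 2: the interpolation inequality.* We have $\xi\ge1$ and $|\xi'|+|\xi''|+|\xi'''|\le C\nu_0/\tau$. So the first component $G_\xi=-\delta\xi-(\xi''+a\xi')/\rho$ satisfies $G_\xi'\ge(\omega_0-C\nu_0)\delta/\tau$. Fix $\nu_0$ such that $G_\xi'\ge\omega_0\delta/(2\tau)$. From now on, constants are independent of $j$ and $\nu$.

For $\sigma\ne\tau$ let
$$\mathcal B(\sigma,\tau)=\int_\tau^\sigma\langle G(u)-G(\tau),x'(u)\rangle\,du=\mathcal B_\xi+\sum_j\big(\mathcal B_{\psi_j}+\mathcal B_{\phi_j}\big),$$
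where the splitting is by components. Let $J$ be the interval between $\tau$ and $\sigma$, and let $\ell_j$ be the length of $J\cap I_j$. Both $G_\xi$ and $\xi$ are strictly increasing. On $I_j$ we have $G_\xi'\ge c\delta_j/T_j$ and $\xi'\ge c/T_j$. Therefore $\mathcal B_\xi>0$ and, by (19),
$$\mathcal B_\xi=\int_J|G_\xi(u)-G_\xi(\tau)|\,\xi'(u)\,du\ge c\sum_j\frac{\delta_j\ell_j^2}{T_j^2}\ge c\sum_j\frac{\ell_j^2}{\rho_j}. \tag{21}$$

Fix $j$, and write $N=N_j$, $\ell=\ell_j$, $L=\min\{1,N\ell\}$ and $m=\chi(\tau-T_j)$. We claim that
$$\rho_j\mathcal B_{\psi_j}\ge\nu^2\big(cm^2L^2-C\ell^2\big),\qquad\rho_j|\mathcal B_{\phi_j}|\le C\nu^4\big(m^2L^2+\ell^2\big). \tag{22}$$

*The first inequality in (22).* Projecting $\sigma$ and $\tau$ onto $I_j$ changes neither side, so we may assume $J\subset I_j$. Put $\psi=\psi_j/\nu$, $H=-\rho_jG_{\psi_j}/\nu$ and $g(u)=\chi(u-T_j)\rho_j/\rho(u)$. On $I_j$,
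$$\psi'(u)=\chi(u-T_j)S'(Nu)+O(1/N),\qquad H(u)=Ng(u)S''(Nu)+H_0(u),$$
with $H_0=O(1)$ and $H_0'=O(N)$. We compare
$$D:=\frac{\rho_j\mathcal B_{\psi_j}}{\nu^2}=-\int_\tau^\sigma\langle H(u)-H(\tau),\psi'(u)\rangle\,du$$
with $M:=g(\tau)\,m\,\langle S''(N\tau),S(N\sigma)-S(N\tau)\rangle$. By (20), $M\ge cm^2L^2$.

If $N\ell\le1$, then for $u\in J$,
$$H(u)-H(\tau)=Ng(\tau)\big(S''(Nu)-S''(N\tau)\big)+O(N\ell),\qquad\psi'(u)=mS'(Nu)+O(1/N).$$
The leading term of the first expression is $O(mN^2\ell)$. The product of the two leading terms contributes exactly $M$ to $D$. The other products contribute $O(mN\ell^2+\ell^2)$.

If $N\ell>1$, then $\langle H,\psi'\rangle=O(m+\ell)$ on $J$, because $\langle S'',S'\rangle=0$. Also
$$\psi(\sigma)-\psi(\tau)=\frac mN\big(S(N\sigma)-S(N\tau)\big)+O(\ell/N).$$
Hence
$$D=\langle H(\tau),\psi(\sigma)-\psi(\tau)\rangle-\int_\tau^\sigma\langle H,\psi'\rangle=M+O(m\ell+\ell^2).$$

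In both cases $D=M+O(mL\ell+\ell^2)$, and Young's inequality gives the claim.

*The second inequality in (22).* The function $\rho_jG_{\phi_j}$ is $O(\nu^2N)$ everywhere, and its derivative is $O(\nu^2N^2)$ on $I_j$. The function $\phi_j'$ is $O(\nu^2)$ and is supported in $[T_j-2/N,T_j+2/N]$. So $\rho_j|\mathcal B_{\phi_j}|\le C\nu^4$ always, which suffices if $\ell\ge\frac12$.

If $\ell<\frac12$ and $\mathcal B_{\phi_j}\ne0$, then $J$ meets the support of $\phi_j'$. Since $N\ge4$, this forces $J\subset[T_j-1,T_j+1]$, so $m=1$. The derivative bound then also gives $\rho_j|\mathcal B_{\phi_j}|\le C\nu^4N^2\ell^2$. This proves (22).

By (21) and (22), we can fix $\nu$ so small that
$$\mathcal B(\sigma,\tau)\ge\tfrac12\mathcal B_\xi(\sigma,\tau)>0\qquad\text{for all }\sigma\ne\tau. \tag{23}$$

*Step 3: the objective.* The function $\xi'$ is integrable, and the blocks $(\psi_j,\phi_j)$ have size $O(1/N_j)$ and disjoint supports. So $x(\tau)\to x(\infty):=(\xi(\infty),0,0)$. Each component of $G$ tends to zero, and its $j$-th block is $O(\delta_j)$ uniformly in $\tau$. So $G(\tau)\to G(\infty):=0$, and $\langle G,x'\rangle$ is integrable.

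Since $\xi$ is strictly increasing, $x$ is a homeomorphism of $[\tau_0,\infty]$ onto a compact set $K$. Define $f(x(\tau))=-\int_\tau^\infty\langle G,x'\rangle$. Then
$$f(x(\sigma))-f(x(\tau))-\langle G(\tau),x(\sigma)-x(\tau)\rangle=\mathcal B(\sigma,\tau).$$
By continuity, (23) remains valid when $\sigma$ or $\tau$ is $\infty$; the integral defining $\mathcal B_\xi$ is still positive there. Lemma 4.1 gives a convex $f\in C^1(\mathcal X)$ with $\nabla f(x(\tau))=G(\tau)$ on $[\tau_0,\infty]$. Finally, $\nabla f(x(\infty))=0$ and $Ax(\infty)=0$, so $(x(\infty),0)\in\Omega$. ∎

**Corollary 4.1.** *Fix $\alpha>1$, $0<q<1$, $s\ge0$, $p>0$ and $\epsilon_0>0$.*

*(i) For any admissible $(r_0,r)$, the strong convergence $x\to x^*$ holds for all problems and all solutions if and only if $p\le1+q$.*

*(ii) The strong convergence $(x,\lambda)\to z^*$ holds for all problems, all admissible $(r_0,r)$ and all solutions if and only if*
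$$4q-2<p\le1+q .$$

*(iii) If $p<1+q$, then*
$$Ax-b=\frac{\epsilon_0\lambda^*+o(1)}{t^{p+s}},\qquad f(x)-f(x^*)=\frac{-\epsilon_0\|\lambda^*\|^2+o(1)}{t^{p+s}},\qquad\Delta(x)=o(t^{-p-s}).$$
*With $p_1=\min\{1-q,1+q-p\}$ and $p_2=\max\{0,q-p/2\}$, we also have*
$$\|x-x_t\|=O(t^{-p_1}),\qquad\|\lambda-\lambda_t\|=O(t^{-p_1}+t^{p_2+q-1}),\qquad\|\dot x\|=O(t^{p_2-1}).$$

*(iv) If $p=1+q$, then $\|Ax-b\|+|f(x)-f(x^*)|=o(t^{-2q-s})$. This improves to $O(t^{-1-q-s})$ when $\epsilon_0>(2+q+s)/\eta_0$.*

*Proof.* We have $\eta=(1+s+p)(t^{q-1}+t^{p-q-1}/\epsilon_0)$. For $p<1+q$, apply Theorem 3.2 with $R=(p+s)\Lambda/t$. For $p=1+q$, apply Theorem 3.3(i) and Theorem 3.2(i). This proves (iii), (iv), and sufficiency in (i) and (ii).

For $p>1+q$, take $\mathcal X=\mathcal Y=\mathbb R$, $f=0$, $A=0$, $b=0$ and $\bar z=(1,0)$. The system is linear, so the solution in Theorem 3.3(ii) with $\sigma=\frac12$ exists on all of $[t_0,\infty)$. Its primal part does not converge to $x^*=0$. For $p\le4q-2$, use Theorem 4.1. ∎

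**Example 4.1.** The first numerical experiment in [12] minimizes $\frac12(x_1^2+(x_2-x_3)^2)$ subject to $2x_1-x_2+x_3=2$, for which $\lambda^*=-\frac25$. One of its settings is $q=s=0.2$, $p=0.3$ and $\epsilon_0=1$. There the bound (5) is slower than $t^{-0.1}$. Corollary 4.1 gives
$$Ax(t)-b\sim-\tfrac25\,t^{-1/2},\qquad f(x(t))-f(x^*)\sim-\tfrac4{25}\,t^{-1/2}.$$

## 5 Conclusion

Under $(H_1)$, the feasibility violation and the objective residual of (3) are $O(\epsilon/\beta)$, with leading terms determined by the minimum-norm multiplier. For power coefficients, strong primal-dual convergence is guaranteed exactly for $4q-2<p\le1+q$, whatever the exponent $s\ge0$. For $0<p\le4q-2$ the multiplier itself may fail to converge, but the averaged multiplier $\mu$ and the scaled residual $(Ax-b)/\delta$ still converge to $\lambda^*$.

Two questions are not settled here. The counterexample is infinite-dimensional and has $\Gamma\equiv0$, so the lower threshold may change in finite dimension or for a fixed nonzero $\Gamma$. At $p=1+q$ with small $\epsilon_0$, we do not claim that the rate in Corollary 4.1(iv) is optimal.
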